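# ONE-PASS DATA SUBSET SELECTION FOR INVARIANT LEARNERS WITH SMALL TEACHING SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study data subset selection when examples arrive once, as an i.i.d. stream, and only a small buffer can be kept. We assume that the learner is invariant to consistent additions and that every dataset has an error inclusive subset of size at most $d$. We give a model-agnostic algorithm whose selected subset yields a model within total variation distance $\delta$ of a model trained on Poisson$(n)$ many fresh examples. Its buffer holds $O(d^2\log^2(d/\delta))$ examples, independently of $n$, and it reads $O(dn\log(d/\delta))$ examples in expectation.

We then determine the cost of discarding data. For interpolating learners of this kind, with a stream of length $m$ and a buffer of size $M$, the minimax test error at constant confidence is $\Theta_\gamma\big(d/(M+m/d)\big)$ whenever $C_\gamma d^{2+\gamma}\le M\le m$, for any fixed $\gamma>0$. On long streams, the resulting factor $d$ loss is unavoidable even for the hard-margin support vector machine. Without invariance, a constant buffer can lose a polynomial factor in $m$.

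## 1 INTRODUCTION

Data subset selection looks for a few examples on which a given training procedure performs as well as it does on a large dataset. The paper *Data Subset Selection via Machine Teaching*, hereafter [DSS], approaches this problem by repeatedly training a black-box learner and emphasizing its errors. It also identifies a structural condition, *invariance to consistent additions*, under which an *error inclusive* subset reproduces the model trained on the whole pool.

Two of the goals in [DSS] lie outside its analysis. Its objective is test performance, while its guarantees concern the pool. Its motivating applications include continual learning and experience replay, while its algorithm keeps the entire pool and reevaluates it after every training run. In those applications, a discarded example is gone. The teacher must decide whether to keep it before knowing whether a later model will get it wrong.

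We ask how much test performance this costs on an i.i.d. stream. Suppose that the learner is invariant and every dataset has an error inclusive subset of size at most $d$. For interpolating learners, once $M$ is slightly larger than $d^2$, the worst-case answer is the following.

> A buffer of size $M$ and a stream of length $m$ are worth $\Theta(M+m/d)$ training examples.

So a buffer of size polynomial in $d$ suffices for a stream of any length. Enlarging it gains at most a constant factor until it holds a $1/d$ fraction of the stream. We know of no earlier selection algorithm that matches training on $n$ examples with a buffer independent of $n$ and a stream of length $\mathrm{poly}(d)\cdot n$.

Our contributions are:

- An algorithm for invariant learners with bounded $d$ that approximately reproduces the *distribution* of the fully trained model, on every data distribution (Theorem 1).
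- A lower bound matching the resulting test error (Theorem 2), and a proof that the factor $d$ is already necessary for the hard-margin SVM when $m$ is large compared to $M$ and $d$ (Theorem 3).
- A proof that small teaching sets do not suffice without invariance (Theorem 4).

Sections 2 and 3 give the setting and the algorithm. Section 4 states the lower bounds, and Sections 5 and 6 discuss earlier work and limitations. Proofs are in the appendices.

## 2 SETTING

Let $\mathcal D$ be a distribution on a set $Z$ of labeled examples. A deterministic learner $L$ maps finite subsets of $Z$ to hypotheses, and $\mathrm{err}(h)$ is the probability that $h$ misclassifies an example from $\mathcal D$. All maps are assumed measurable.

Each hypothesis has a *mistake set* $E_h\subseteq Z$ that contains the examples it misclassifies. In [DSS] it contains exactly those examples. We also allow it to include others, such as margin violations. The *squashed* mistake set is
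$$V(S)=E_{L(S)}\setminus S .$$
The learner is *interpolating* if $E_{L(S)}\cap S=\emptyset$ for all $S$.

**Definition 1** (after [DSS]). *The learner is* invariant to consistent additions, *or* invariant, *if $z\notin E_{L(S)}$ implies $L(S\cup\{z\})=L(S)$. A subset $B\subseteq S$ is* error inclusive *for $S$ if $V(B)\cap S=\emptyset$.*

**Definition 2.** *The learner has* dimension at most $d$, *where $d\ge1$, if every finite $S\subseteq Z$ has an error inclusive subset of size at most $d$.*

This is stronger than the assumption in [DSS], which concerns only the full pool.

**Example.** Let $Z\subseteq\mathbb R^d\times\{\pm1\}$ be strictly separated by a hyperplane through the origin. The *hard-margin SVM* returns the shortest $w$ with $y\langle w,x\rangle\ge1$ on its training set. With $E_w=\{(x,y):y\langle w,x\rangle<1\}$ it is interpolating and invariant. Its dimension is at most $d$, by the optimality conditions and Carathéodory's theorem for cones. We count a score of zero as a misclassification.

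A *one-pass teacher with buffer $M$* reads i.i.d. examples from $\mathcal D$. It holds at most $M$ of them at any time, including the one that has just arrived, and cannot recover a dropped example. It finally returns a subset $\hat S$ of its buffer and is judged by $L(\hat S)$.

## 3 METHOD

With repeated access to a dataset $P$, we could train on a subset, add some of the mistakes in $P$, and repeat. Our algorithm does this on a *virtual* dataset that is never drawn in full. Disjoint parts of a Poisson sample are independent. Hence any part of $P$ that has not been inspected can be drawn from the stream when it is first needed. Inspected parts are remembered through the models whose mistake sets define them.

To keep the number of these models small, we obtain accurate models, called *hints*, from a recursive call on a much smaller virtual dataset. The recursion has depth of order $\log n$, so we cannot afford a separate buffer for each level. We avoid this by extending error squashing: **a recursive call ignores every example in a mistake set recorded by its ancestors.** This rule bounds the total number of recorded models, over all levels, independently of $n$.

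### 3.1 MAIN ALGORITHM

Fix $\delta\in(0,1/4]$ and a growth factor $r\in[2,d/\delta]$. For an integer $a\ge1$ define
$$T=(d+1)a,\qquad s=\lceil\log_2(5T/\delta)\rceil,\qquad b=64d+2s,\qquad \rho=10dT^2s^2/\delta,$$
$$\kappa=4b\rho,\qquad \xi=d\ln(2T\kappa)+s,\qquad \beta=\lceil3r\xi\rceil .$$
Choose the least $a$ with $r^{a-1}\ge\kappa$. Since $\kappa$ is at most polynomial in $da/\delta$, we have $a=O(\log_r(d/\delta))$ and $\beta=O(rd\log(d/\delta))$. Put $q_0=0$ and $q_j=\min\{1,r^{j-a}\}$ for $j\ge1$.

A *block of length $\tau$* consists of the next Poisson$(\tau)$ many examples of the stream, processed one at a time.

The procedure $\mathrm{Prune}(S)$ examines each example once and deletes it if the remaining set is still error inclusive for $S$. It returns at most $d$ examples (Lemma 1).

The algorithm maintains a training set $S$ and a list $\mathcal E$ of mistake sets, with repetitions. An entry $V(B)$ is stored through $B$. We write $c(z)$ for the number of entries of $\mathcal E$ that contain $z$.

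---

**Algorithm 1:** $\mathrm{Select}(\tau,F,\mathcal E_0)$

1. Set $S\leftarrow F$ and $\mathcal E\leftarrow\mathcal E_0$.
2. **Hint.** If $\tau\le\kappa$, set $B\leftarrow\mathrm{Prune}(S)$. Otherwise make up to $s$ attempts:
   - Run $B\leftarrow\mathrm{Select}(\tau/\rho,S,\mathcal E)$.
   - If that call did not fail, read a block of length $\tau/\rho$. Accept $B$ if at most $b$ of the block's examples lie in $V(B)\setminus\bigcup\mathcal E$.

   Stop at the first accepted attempt. If there is none, **fail**.
3. Set $S\leftarrow S\cup B$.
4. **Rounds.** Repeat up to $a$ times, stopping after the first nonempty batch:
   - Read a block of length $\tau$. Each of its examples $z\in V(B)\setminus\bigcup\mathcal E_0$ joins a new batch $A$ independently with probability $q_{c(z)+1}-q_{c(z)}$. **Fail** as soon as more than $\beta$ join.
   - Append $V(B)$ to $\mathcal E$ and set $S\leftarrow S\cup A$.
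5. If all $a$ batches were empty, **return** $B$. Otherwise go to step 2.

---

When a call ends, everything that it added is discarded, except for the returned set.

### 3.2 ALGORITHMIC ANALYSIS

**Theorem 1.** *Let $L$ be invariant with dimension at most $d$. Let $\mathcal D$ and $n>0$ be arbitrary, and let $P$ consist of Poisson$(n)$ many i.i.d. examples from $\mathcal D$. For $\delta\in(0,1/4]$ and $r\in[2,d/\delta]$, the call $\mathrm{Select}(n,\emptyset,\emptyset)$ has the following properties.*

1. *It always holds $O\big(r\,d^2\log(d/\delta)\log_r(d/\delta)\big)$ examples.*
2. *It reads $O\big(dn\log_r(d/\delta)\big)$ examples in expectation.*
3. *Its output $\hat S$ has at most $d$ examples, and the laws of $L(\hat S)$ and $L(P)$ are within total variation distance $\delta$. Failure counts as a separate outcome.*

The proof is in Appendix A. Taking $r=2$ gives the bounds in the abstract. The algorithm only needs to know which examples a trained model counts as mistakes. No bound depends on the size of the hypothesis class, and part 3 applies to every statistic of the trained model.

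A slightly larger buffer removes the logarithm from the stream length.

**Corollary 1.** *Fix $\gamma\in(0,1]$. There is a constant $C_\gamma$ such that the following holds whenever $C_\gamma d^{2+\gamma}\le M\le m$. For every interpolating invariant learner of dimension at most $d$ and every $\mathcal D$, a model-agnostic one-pass teacher with buffer $M$ reads at most $m$ examples and, with probability at least $3/4$, achieves*
$$\mathrm{err}(L(\hat S))\le \frac{C_\gamma\, d}{M+m/d}.$$

## 4 LOWER BOUNDS

In this section the teacher may be randomized, know $L$ and $\mathcal D$, and use unlimited computation and auxiliary memory. The only restriction is that each returned example has stayed in the buffer since it arrived. The proofs are in Appendix B.

### 4.1 THE TRADEOFF BETWEEN BUFFER AND STREAM

**Theorem 2.** *For every $d$ there are an interpolating invariant learner of dimension at most $d$ and a distribution with the following property. For all $m\ge1$ and $M\ge d$, every one-pass teacher with buffer $M$ that reads $m$ examples has, with probability at least $1-2^{-d}$,*
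$$\mathrm{err}(L(\hat S))\ge\frac{d}{30\,(M+m/d)} .$$

Thus Corollary 1 is optimal throughout its range. By comparison, a teacher that keeps all $m$ examples can select $d$ of them with expected error at most $d/(m+1)$, by Lemma 2.

### 4.2 SUPPORT VECTOR MACHINES

The learner in Theorem 2 is built for the purpose. A standard learner suffers the same factor $d$.

**Theorem 3.** *Let $d\ge9$ and $m\ge\min\{d^3e^{d/6}M,\ d^6M^2\}$. There is a linearly separable distribution on $\mathbb R^d\times\{\pm1\}$, depending on $d$ and $m$, with the following property. For every one-pass teacher with buffer $M$ that reads $m$ examples, the hard-margin SVM trained on $\hat S$ has classification error at least $d^2/1152m$ with probability at least $1/2$.*

For such $m$ and $M\ge C_\gamma d^{2+\gamma}$, the worst-case error of one-pass selection for the SVM is therefore $\Theta_\gamma(d^2/m)$.

### 4.3 LEARNERS WITHOUT INVARIANCE

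**Theorem 4.** *For every $k\ge1$ there are an interpolating learner, not required to be invariant, and a distribution such that:*

1. *Every dataset has a subset of at most $2k+1$ examples that yields the same model.*
2. *Training on $n\ge2$ i.i.d. examples gives expected error $O((\log n)/n)$.*
3. *Every one-pass teacher with buffer $M$ that reads $m$ examples has error at least $(2m)^{-2/k}/(128k^2M^4)$ with probability at least $1/2$.*

For $k\ge3$ and any fixed buffer, this error is polynomially worse than that of full training.

## 5 RELATED WORK

**Black-box teaching.** Dasgupta et al. (2019), Cicalese et al. (2020) and [DSS] assume that the pool remains available. Our rounds use their idea of geometrically increasing the sampling rate on mistakes. The exposure argument in Appendix A.3 adapts the random-threshold analysis of Dasgupta et al.

**Low-dimensional optimization.** For an invariant learner, $V$ is a violator space in the sense of Gärtner et al. (2008). Recursing on a smaller sample and reweighting violators both go back to Clarkson (1995). Lemma 2 is the sampling lemma of Gärtner & Welzl (2001), and Lemma 3 uses the technique of Clarkson & Shor (1989).

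The closest streaming algorithm is that of Assadi, Karpov & Zhang (2019), which improves on Chan & Chen (2007). It solves linear programs with $n$ constraints, in arbitrary order, using $O(dp)$ passes and $n^{1/p}\mathrm{poly}(d,\log n)$ space. We borrow their representation of weights by stored bases. Their algorithm rereads the data, and its memory grows with $n$ for every $p$. Our new ingredients are the virtual dataset and the squashing rule across recursion levels.

**Learning with little memory.** Floyd (1989) and Ameur et al. (1996) study learners that store a constant number of examples. The general method of Ameur et al. needs a sample size with the compression size in the exponent. Theorem 4 shows that such an exponent is necessary for some prescribed learners, and Theorem 1 shows that invariance removes it.

Boosting by filtering (Schapire, 1990) uses memory that grows with the target accuracy and returns an ensemble. Frostig et al. (2015) compete with empirical risk minimization in one pass under smoothness and strong convexity, by updating parameters directly. Rai et al. (2009) and Andoni et al. (2020) study streaming approximation of SVM objectives.

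**Lower bounds.** Theorems 2 and 3 use pointer chasing, a standard source of streaming lower bounds, together with the classical first-moment count for increasing subsequences.

## 6 DISCUSSION

Invariance was introduced in [DSS] to justify error squashing. Together with bounded dimension, it also allows a teacher to discard almost all of its data on arrival, at a worst-case cost of a factor $\Theta(d)$ in examples.

The results have limits. The stream is i.i.d. Bounded dimension allows at most $d$ training errors on any dataset, so it excludes a constant rate of unfitted label noise. We do not claim that neural networks meet our assumptions. The lower bounds concern a single run of the prescribed learner on real examples, and the distribution in Theorem 3 has a very small margin. We leave open the optimal error for buffers between $d$ and $d^2$.

## A UPPER BOUND PROOFS

Throughout, $L$ is invariant with dimension at most $d$. For a finite measure $\nu$, let $\mathrm{Poi}(\nu)$ denote a Poisson sample with intensity $\nu$. The learner ignores repetitions. For a Poisson variable $X$ with mean $\lambda$, Markov's inequality applied to $2^{\pm X}$ gives
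$$\Pr[X\ge x]\le e^{\lambda}2^{-x},\qquad \Pr[X\le x]\le e^{-\lambda/2}2^{x}.\tag{1}$$

### A.1 PROPERTIES OF INVARIANT LEARNERS

The following facts are standard for violator spaces. Versions of (a) and (c) appear in [DSS].

**Lemma 1.** *For finite sets:*

*(a) If $A\cap V(S)=\emptyset$, then $L(S\cup A)=L(S)$ and $V(S\cup A)=V(S)$.*

*(b) If $K$ is error inclusive for $S$, then $L$ and $V$ are constant on the sets between $K$ and $S$.*

*(c) If $K$ is error inclusive for $S$, $S'\subseteq S$, and $V(S')$ meets $S$, then $V(S')$ meets $K$.*

*(d) $|\mathrm{Prune}(S)|\le d$.*

*Proof.* (a) The points of $A\setminus S$ are not mistakes, so adding them one at a time changes neither $L$ nor $V$.

(b) Apply (a) starting from $K$.

(c) Otherwise (a) and (b) give $V(S')=V(S'\cup K)=V(S)$, which is disjoint from $S$.

(d) Let $B=\mathrm{Prune}(S)$, and let $K$ be error inclusive for $B$ with $|K|\le d$. Then $V(K)=V(B)$, so $K$ is error inclusive for $S$. By (b), any point of $B\setminus K$ would have been deleted when examined. Hence $B=K$. ∎

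**Lemma 2.** *Fix a finite set $F$. If $Q$ consists of $j$ i.i.d. examples from a distribution $\nu$, then $\mathbb E\,\nu(V(F\cup Q))\le d/(j+1)$. If $Q\sim\mathrm{Poi}(\tau\mu)$ for a finite measure $\mu$, then $\mathbb E\,\mu(V(F\cup Q))\le d/\tau$.*

*Proof.* Draw $j+1$ examples, and let $K$, with $|K|\le d$, be error inclusive for their union with $F$. Suppose that one of them lies in the squashed mistake set obtained by training on $F$ and the other $j$. Then it occurs only once and, by Lemma 1(c), belongs to $K$. At most $d$ examples have this property, so symmetry gives the first claim.

For the second, normalize $\mu$ and use $\mathbb E[1/(X+1)]\le1/\lambda$ for a Poisson variable $X$ with mean $\lambda$. ∎

Given $F$, say that $Q$ *generates* $W$ if $W=V(F\cup A)$ for some $A\subseteq Q$. Such an $A$ is disjoint from $W$, so this event depends only on $Q\setminus W$.

**Lemma 3.** *Let $Z$ be finite, $Q\sim\mathrm{Poi}(\nu)$ and $x\ge1$. Then*
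$$\sum_{W:\ \nu(W)\le x}\Pr[Q\text{ generates }W]\le e\,x^d .$$

*Proof.* Obtain $Q'$ by keeping each point of $Q$ with probability $1/x$. Fix $W$ with $\nu(W)\le x$ and condition on $Q\setminus W$.

If $Q$ generates $W$, then by Lemma 1(b) it does so with a set $A$ of size at most $d$. This set survives with probability at least $x^{-d}$. Independently, $Q'\cap W=\emptyset$ with probability $e^{-\nu(W)/x}\ge1/e$. If both happen, Lemma 1(a) gives $V(F\cup Q')=W$.

Thus $\Pr[Q\text{ generates }W]\le e\,x^d\Pr[V(F\cup Q')=W]$. Sum over $W$. ∎

### A.2 BUFFER SIZE AND STREAM LENGTH

Call $(S,\mathcal E)$ *valid* if:

- every entry of $\mathcal E$ has the form $V(B)$ with $B\subseteq S$;
- every entry meets $S$;
- every point of $S$ belongs to at most $a$ entries.

By Lemma 1(c), an error inclusive subset of $S$ meets every entry. Therefore
$$(S,\mathcal E)\text{ valid}\quad\Longrightarrow\quad|\mathcal E|\le da.\tag{2}$$

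**Lemma 4.** *Suppose that $(F,\mathcal E_0)$ is valid. In every execution of $\mathrm{Select}(\tau,F,\mathcal E_0)$:*

*(a) $S\setminus F$ is disjoint from $\bigcup\mathcal E_0$. After step 3, the hint $B$ has size at most $d$ and is error inclusive for $S$.*

*(b) $(S,\mathcal E)$ is valid whenever step 2 begins.*

*(c) There are at most $T$ executions of step 2 and at most $T$ rounds.*

*(d) The blocks read within step 2 have total length at most $\delta\tau/(5d)$. All blocks together have length at most $(T+1)\tau$.*

*Proof.* We use induction on the recursion depth and, within a call, on the iterations.

(a) For $\tau\le\kappa$, the claim about $B$ is Lemma 1(d). Otherwise $B$ is error inclusive for the recursive call's final training set, which contains $S\cup B$. Also, $B\setminus S$ avoids $\bigcup\mathcal E$, by (a) for that call. Batches avoid $\bigcup\mathcal E_0$ by construction.

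(b) Consider an iteration that returns to step 2. Its new entries are copies of $V(B)$, and they contain its last batch, which is nonempty. Points that were already in $S$ lie in no new entry, by (a). New points from the hint lie in no entry at all. A point of the batch had $c(z)\le a-1$ when it was selected, since otherwise its selection probability is zero. It now lies in at most $a$ entries.

(c) Every round appends an entry, and an iteration has at most $a$ rounds. By (2), there are at most $da+1$ iterations and at most $da+a$ rounds.

(d) There are at most $Ts$ attempts, each using length at most $(T+2)\tau/\rho$. Their total is at most $2T^2s\tau/\rho\le\delta\tau/(5d)$. The rounds use length at most $T\tau$. ∎

The deepest active call inherits the training sets and lists of all its ancestors. Each completed iteration of an active call has added at least one entry and at most $d+\beta$ examples. By (2), there are at most $da$ such iterations *over all active calls*. Including the iteration in progress, the buffer holds at most $T(d+\beta)+1$ examples. This proves part 1 of Theorem 1.

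We may regard the blocks as consecutive time intervals of a rate-one Poisson stream. By Lemma 4(d), the algorithm reads only examples that arrive before time $(T+1)n$. This proves part 2.

### A.3 DISTRIBUTION OF THE RETURNED MODEL

**Lemma 5.** *Let $Z$ be finite and $(F,\mathcal E_0)$ be valid. Let $\mu$ be the restriction of $\mathcal D$ to $Z\setminus\bigcup\mathcal E_0$, without renormalization. Then $\mathrm{Select}(\tau,F,\mathcal E_0)$ can be coupled with $P\sim\mathrm{Poi}(\tau\mu)$ so that, with probability at least $1-\delta$, it returns $B$ with*
$$L(B)=L(F\cup P)\quad\text{and}\quad V(B)=V(F\cup P).$$

*Proof.* We use induction on the recursion depth.

**The coupling.** Take independent Poisson counts $N(z,j)$, for $z\in Z$ and $1\le j\le a$, with means $\tau(q_j-q_{j-1})\mu(z)$. Let $P$ contain $\sum_jN(z,j)$ copies of $z$. Then $P\sim\mathrm{Poi}(\tau\mu)$.

In each round of this call, form the batch by *using* the count $N(z,c(z)+1)$ for every $z\in V(B)$ with $c(z)<a$. The round increases $c(z)$, so no count is used twice. The choice of counts depends only on the past. Hence the batch has exactly the conditional law prescribed by step 4.

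Supply all blocks within step 2 from an independent Poisson stream. Let $P'$ consist of its examples that arrive before time $\delta\tau/(5d)$ and lie outside $\bigcup\mathcal E_0$. Put $Q=P+P'$, a Poisson sample with intensity at most $2\tau\mu$. Lemma 4 gives
$$F\subseteq S\subseteq F\cup Q .$$
Since $V(B)=V(S)$ after step 3, $Q$ generates the set $V(B)$ of every hint.

We define five bad events, each of probability at most $\delta/5$. Recall that $T2^{-s}\le\delta/5$.

**Event 1: some execution of step 2 accepts no attempt.** Condition on the past at the start of an attempt. By induction and Lemma 2, with probability at least $1-\frac14-\frac18$ the recursive call returns $B$ with
$$\mathcal D\big(V(B)\setminus\textstyle\bigcup\mathcal E\big)\le8d\rho/\tau .$$
The test count then has mean at most $8d$, so it exceeds $b$ with probability at most $1/8$. Each attempt is therefore accepted with conditional probability at least $1/2$. Event 1 has probability at most $T2^{-s}$.

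**Event 2: some hint violates**
$$\mathcal D\big(V(B)\setminus\textstyle\bigcup\mathcal E\big)\le\kappa/\tau .\tag{3}$$
This is impossible if $\tau\le\kappa$. Otherwise, a candidate violating (3) has a test count with mean above $4b$. By (1), it is accepted with probability at most $2^{-b}$. Event 2 has probability at most $Ts2^{-b}\le T2^{-s}$.

Outside Event 2, each hint enlarges $\bigcup\mathcal E$ by measure at most $\kappa/\tau$. Therefore every hint satisfies
$$\mu(V(B))\le T\kappa/\tau.\tag{4}$$

**Event 3: a small generated set is heavily sampled without being hit.** Define the *exposure* of $W\subseteq Z$ as
$$X(W)=\tau\sum_{z\in W}q_{c(z)}\,\mu(z).$$
This is the total mean of the counts on $W$ that have been used so far. Let $H_W$ be the event that, at some time, $X(W)\ge\xi$ and all these counts are zero. Event 3 is that $H_W$ occurs for some $W$ that is generated by $Q$ and has $\mu(W)\le T\kappa/\tau$.

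Fix $W$ and condition on all randomness except the counts $N(z,j)$ with $z\in W$. This determines whether $Q$ generates $W$. Consider the now deterministic execution in which all counts on $W$ are zero. The true execution agrees with it until a nonzero count on $W$ is used.

So $H_W$ requires that this deterministic execution reach exposure $\xi$, and that the counts on $W$ that it has used by then really are zero. The conditional probability is at most $e^{-\xi}$. By Lemma 3 with $x=2T\kappa$, Event 3 has probability at most
$$e(2T\kappa)^de^{-\xi}=e^{1-s}\le T2^{-s}.$$

**Event 4: a batch with conditional mean at most $r\xi$ overflows.** By (1), each such batch overflows with probability at most $(e/8)^{r\xi}\le2^{-s}$. There are at most $T$ rounds.

**Event 5: $P'$ meets $V(F\cup P)$.** Since $P'$ and $P$ are independent, Lemma 2 bounds its probability by $\frac{\delta\tau}{5d}\cdot\frac d\tau=\frac\delta5$.

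**Conclusion.** Suppose that none of these events occurs. At the start of a round, all examples produced by used counts are in $S$, and $V(B)\cap S=\emptyset$. So all used counts on $V(B)$ are zero. By (4) and the absence of Event 3, $X(V(B))<\xi$.

Points with $c(z)=0$ contribute at most $\tau q_1\cdot\kappa/\tau\le1$ to the mean batch size, by (3). For $c\ge1$ we have $q_{c+1}-q_c\le(r-1)q_c$. Hence the mean batch size is at most
$$1+(r-1)X(V(B))\le r\xi .$$
No batch overflows, so the call returns some $B$.

Its last $a$ rounds all used this $B$ and were empty. Thus every count on $V(B)$ has been used and is zero, which means $P\cap V(S)=\emptyset$. By Lemma 1,
$$L(B)=L(S)=L(S\cup P).$$
Finally, $F\cup P\subseteq S\cup P\subseteq F\cup P\cup P'$, and $P'$ avoids $V(F\cup P)$. Lemma 1(a) gives $L(S\cup P)=L(F\cup P)$. The same equalities hold for $V$. ∎

*Proof of Theorem 1, part 3.* For finitely supported $\mathcal D$, apply Lemma 5 with $F=\emptyset$ and the empty list.

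For general $\mathcal D$, draw an i.i.d. pool of size $J$ and apply the finite case to its empirical distribution. After averaging over the pool, the distance between the two laws is still at most $\delta$. Draws from the pool can be coupled with i.i.d. draws from $\mathcal D$ until a pool index repeats. Both the algorithm and $P$ use at most a Poisson number of examples, with mean independent of $J$. So the probability of a repeat tends to zero as $J\to\infty$. ∎

*Proof of Corollary 1.* For an interpolating learner, $\mathrm{err}(L(S))\le\mathcal D(V(S))$. If $M\ge m/d$, keep the first $M$ examples and apply Lemma 2 and Markov's inequality.

Otherwise take $\delta=1/20$ and $r=\max\{2,d^{\gamma/2}\}$. Then $a=O(1/\gamma)$ and the buffer is $O_\gamma(d^{2+\gamma})$. Run Algorithm 1 with $n=m/(20(T+1))$, and return the empty set if it fails or needs more than $m$ examples. It needs more with probability at most $1/20$. By Theorem 1 and Lemma 2, with probability at least $17/20$ the error is at most $20d/n=O_\gamma(d^2/m)$. ∎

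## B LOWER BOUND PROOFS

We condition on the teacher's coins. The indices of the examples held at time $t$, including $t$ itself, are then determined by the first $t-1$ examples. Write $\mathbb T=\mathbb R/\mathbb Z$.

### B.1 PROOF OF THEOREM 2

**The learner.** An example is $z=(u_1,\dots,u_d,v_1,\dots,v_d)\in\mathbb T^{2d}$. The distribution is uniform and all labels are $0$. The model $L(\emptyset)$ errs everywhere. Given a nonempty $S$, choose $z_1,\dots,z_d\in S$, possibly with repetitions, as follows. At step $j$, put
$$p_j=\sum_{i<j}v_j(z_i).$$
Order all examples by $(u_j(z)-p_j)\bmod1$, breaking ties in a fixed order. Let $z_j$ be the first member of $S$, and put $\ell_j=(u_j(z_j)-p_j)\bmod 1$.

The model $L(S)$ errs exactly on the examples that precede $z_j$ in the $j$th order for some $j$. It is interpolating. Adding any other example changes no $z_j$, so it is invariant. The set $\{z_1,\dots,z_d\}$ yields the same model, so the dimension is at most $d$. Moreover,
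$$\mathrm{err}(L(S))=1-\prod_j(1-\ell_j)\ge1-e^{-\sum_j\ell_j}.\tag{5}$$

**Scripts.** Let $t_j$ be the arrival time of the example $z_j$ chosen from $\hat S$. Call $j$ a *record* if $t_j>t_i$ for all $i<j$. If $j$ is not a record, then $z_j$ was in the buffer at the time of the latest preceding record.

So the sequence is described by a *script*. The script lists the records and their increasing times. For each other $j$, it gives one of $M$ buffer slots at the time of the latest preceding record. We let an empty slot refer to the record example itself, so that every script defines a sequence on every stream. Using $d^i/i!\le e^d$, the number of scripts is at most
$$\sum_{i}\binom di\frac{m^i}{i!}M^{d-i}\le e^d\,(M+m/d)^d .$$

**A fixed script has independent uniform $\ell_j$.** Consider a record $j$ at time $t$, followed by nonrecords $j+1,\dots,j'$. Condition on the examples before time $t$. This determines $\ell_1,\dots,\ell_{j-1}$ and the indices in all slots.

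The value $\ell_j$ is a shift of the fresh coordinate $u_j(z_j)$, so it is uniform. Now condition also on all the $u$-coordinates of $z_j$. For $j<i\le j'$, the value $\ell_i$ is a constant minus a positive integer multiple of $v_i(z_j)$, modulo $1$. These values are independent and uniform. Induction over the records proves the claim.

For a fixed script, $\Pr[\sum_j\ell_j\le x]\le x^d/d!\le(ex/d)^d$. Take
$$x=\frac{d}{2e^2(M+m/d)}\le1 .$$
By a union bound, with probability at least $1-2^{-d}$ no script has $\sum_j\ell_j\le x$. By (5), the error is then at least $1-e^{-x}\ge x/2$. Since $4e^2<30$, the theorem follows. ∎

### B.2 PROOF OF THEOREM 3

**The distribution.** Put $k=\lfloor d/3\rfloor-1$, so that $k\ge2$ and $d/6\le k\le d/3$. In $\mathbb R^d$, choose orthonormal vectors $e_0,\dots,e_k$ and $k+1$ planes, orthogonal to them and to each other. Let $\phi_i(u)$ be the unit vector at angle $2\pi u$ in plane $i$.

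For $\theta\in(0,1)$ and $1\le i\le k$, define
$$g=e_0-\phi_1(0),\qquad x(i,u,v)=e_i-e_{i-1}+\theta^i\big(\phi_i(u)-\phi_{i+1}(v)\big).$$
With probability $1/2$, an example is the *anchor* $\theta^{2k}g$. Otherwise it is $x(i,u,v)$, with the *level* $i$ and $u,v\in\mathbb T$ independent and uniform. All labels are $+1$. (Negating examples and their labels at random would balance the classes without changing the SVM.) The vector $\sum_i(i+1)e_i$ separates the data. The law of the parameters $(i,u,v)$ does not depend on $\theta$.

After rescaling $w$, the SVM constraints are $\langle w,g\rangle\ge1$ for the anchor and $\langle w,x\rangle\ge\theta^{2k}$ for the other examples. The solution is a nonnegative combination of the training examples.

**Incomplete training sets.** If the anchor is missing, every training example has nonpositive inner product with $g$. The anchor is then misclassified.

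If level $i$ is missing, then likewise $\langle w,e_i-e_{i-1}\rangle\le0$. The rest of the score of a random level $i$ example is symmetric about zero, so at least half of that level is misclassified. In both cases the error is at least $1/(4k)$.

**Complete training sets.** Suppose that $S$ contains the anchor and every level. Put $v_0=0$. Let $x_i=x(i,u_i,v_i)$ be the level $i$ example of $S$ whose $u$ is nearest to $v_{i-1}$, and let $\ell_i$ be this circular distance. For subsets of the stream, there are almost surely no ties. We claim that
$$\liminf_{\theta\to0}\ \mathrm{err}(L(S))\ge\frac1k\sum_{i=1}^k\ell_i .\tag{6}$$

Choose $w=\lambda_0g+\sum_i\lambda_ix_i$ to make these $k+1$ constraints tight. As $\theta\to0$, their Gram matrix tends to the invertible tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. The right-hand side tends to $(1,0,\dots,0)$. Hence $\lambda_i\to(k+1-i)/(k+2)>0$.

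The component of $w$ in plane $i$ is $-\lambda_{i-1}\theta^{i-1}\phi_i(v_{i-1})+O(\theta^i)$. For $x=x(i,u,v)$, it follows that
$$\langle w,x\rangle=\theta^{2k}+\langle w,x-x_i\rangle=\lambda_{i-1}\theta^{2i-1}\big(\cos2\pi\ell_i-\cos2\pi(u-v_{i-1})\big)+O(\theta^{2i}).$$
For every other level $i$ example of $S$, the difference of cosines is positive, so its constraint holds for small $\theta$. Thus $w$ satisfies the optimality conditions and is the SVM solution.

A test example with $u$ closer than $\ell_i$ to $v_{i-1}$ has a negative score for small $\theta$. These examples have mass $\ell_i/k$ in level $i$, and Fatou's lemma gives (6).

Put $G=k^3/(16m)$, and note that $m\ge k^3$. The stream has finitely many subsets. So we can fix $\theta$, depending only on $k$ and $m$, such that the following holds with probability at least $0.9$: every subset with error below $k^2/(32m)$ is complete and has $\sum_i\ell_i\le G$.

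**Short chains.** A *short chain of length $j$* is a sequence of stream examples of levels $1,\dots,j$, arriving in that order, whose distances from $u_i$ to $v_{i-1}$ sum to at most $G$. For fixed arrival times these distances are independent and uniform on $[0,1/2]$. So the expected number of short chains of length $j$ is at most
$$\binom mj(2k)^{-j}\frac{(2G)^j}{j!}\le\left(\frac{(k/4)^j}{j!}\right)^2.\tag{7}$$

Suppose that $\hat S$ is complete and has $\sum_i\ell_i\le G$. If $x_1,\dots,x_k$ arrived in order, there is a short chain of length $k$. By (7), this has probability at most $(e/4)^{2k}<0.22$.

Otherwise, take the first $j$ such that $x_{j+1}$ arrived before $x_j$. Then $x_j$ completed a short chain, and its coordinate $v_j$ was within $G$ of the $u$-coordinate of an example already in the buffer. We bound the probability of this in two ways.

- The coordinate $v_j$ is independent of the past and of the event that $x_j$ completes a short chain. Summing (7) over $j$ gives the bound $2GMe^{k/2}=k^3e^{k/2}M/(8m)$.
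- In addition, $u_j$ was within $G$ of $0$ or of the $v$-coordinate of a buffered example. A union bound over arrival times gives $m(2GM)^2=k^6M^2/(64m)$.

By the assumption on $m$, one of these bounds is at most $1/8$. The probability of error below $k^2/(32m)$ is therefore at most $0.1+0.22+0.125<1/2$. Finally, $k^2/32\ge d^2/1152$. ∎

### B.3 PROOF OF THEOREM 4

**The learner.** Examples are uniform on $[0,1)$ and all labels are $0$. For a finite set $A$, let $\Delta(A)$ be the least distance to an integer of a sum $\pm z_1\pm\dots\pm z_j$ of distinct members of $A$, with $1\le j\le2k$. Put $\Delta(\emptyset)=1$.

If $|A|=i>k$, then two of its $k$-subsets have sums within $1/\binom ik\le(k/i)^k$ of each other modulo $1$. Hence for every $A$,
$$\ell(A):=\frac{\Delta(A)^{2/k}}{8k^2}\le\frac1{2(|A|+1)^2}.$$

Given $S=\{z_1<\dots<z_n\}$, put $z_0=0$, $z_{n+1}=1$ and $A_i=\{z_1,\dots,z_i\}$. The gaps $z_{i+1}-z_i$ sum to $1$, while $\sum_i\ell(A_i)\le\pi^2/12<1$. So there is a largest $i\in\{0,\dots,n\}$ with $z_{i+1}-z_i\ge\ell(A_i)$. Let $L(S)$ err exactly on the open interval $(z_i,z_i+\ell(A_i))$. This learner is interpolating.

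**Part 1.** If $i=0$, the empty set gives the same model. Otherwise let $B$ consist of $z_i$ and at most $2k$ points attaining $\Delta(A_i)$. Then $\max B=z_i$ and $\ell(B)=\ell(A_i)\le1-z_i$. Therefore $L(B)=L(S)$.

**Part 2.** The error is at most the largest gap, whose expectation for $n$ uniform points is $O((\log n)/n)$.

**Part 3.** Let $\eta=1/\big(2m(2M)^{2k}\big)$. If $\Delta(\hat S)\le\eta$, then some example, on arrival, was within $\eta$ modulo $1$ of a signed sum of at most $2k-1$ other buffered examples. There are at most $(2M)^{2k-1}$ such sums at any time. So this has probability at most $2\eta m(2M)^{2k-1}\le1/2$.

Otherwise every prefix $A$ of $\hat S$ has $\Delta(A)>\eta$, and
$$\mathrm{err}(L(\hat S))\ge\frac{\eta^{2/k}}{8k^2}=\frac{(2m)^{-2/k}}{128k^2M^4}.\qquad∎$$
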